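# ON BEST CONVERGENCE RATES OF DENSITY ESTIMATES AT ALL LARGE SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider estimating $f(0)$ from $n$ independent observations, where the $m$-dimensional density $f$ lies in Farrell's class $C_{k\alpha}$, and put $\rho=k/(2k+m)$. Chen showed that no estimator sequence has error $o(n^{-\rho})$ in probability at every $f$. Such a bound concerns infinitely many sample sizes. We determine how much of it survives at all large sample sizes. Every estimator sequence has a fixed density at which its root mean square error exceeds $c\,n^{-1-\rho}(\log n)^{\rho-1}$ for all large $n$, and one sequence attains this order infinitely often at every density. For nonincreasing $a_n$, an error of at most $a_n$ can be achieved at every $f$, with probability tending to one along a subsequence depending on $f$, if and only if $\sum_{n=N}^{N^2}a_nn^{\rho}$ is unbounded. For the mean of $N(\theta,1)$ we also find the constant: the least possible value of $\sup_\theta\liminf_n n^3(\log n)E_\theta(T_n-\theta)^2$ is $4/(e\log3)^2$.

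## § 1. Main Results and Their Consequences

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^m$, and let $\gamma_n=\gamma_n(X_1,\dots,X_n)$ estimate $f(0)$. Fix an integer $k\ge1$ and $\alpha>0$. The class $C_{k\alpha}$ consists of the densities whose partial derivatives of order $k-1$ are absolutely continuous in each variable and whose derivatives of order $k$ are bounded by $\alpha$. As usual, the latter need exist only almost everywhere. Given positive constants $a_n$, write

$$\rho=\frac{k}{2k+m},\qquad p_n(f)=P_f(|\gamma_n-f(0)|\le a_n),\qquad R_n(f)=\{E_f[\gamma_n-f(0)]^2\}^{1/2}.$$

Farrell [1] proved that $n^{-\rho}$ is the best rate attainable uniformly over $C_{k\alpha}$. Chen [2] removed the uniformity.

**Theorem** (Chen). *If $p_n(f)\to1$ for every $f\in C_{k\alpha}$, then $\liminf a_nn^\rho>0$. Moreover, no estimator sequence satisfies $n^\rho(\gamma_n-f(0))\to0$ in probability for every $f\in C_{k\alpha}$.*

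In particular, every estimator sequence has an $f$ with

$$\limsup_{n\to\infty}n^\rho R_n(f)>0.\tag{1}$$

The fixed-function lower bounds of Birgé [3] and of Antos, Györfi and Kohler [4] are also statements about an upper limit. Brown, Low and Zhao [5] and Cai and Low [6] study how far the minimax risk can be beaten at fixed functions. Barron and Hengartner [7] work with risks accumulated over sample sizes, and Duchi and Haque [8] obtain time-uniform bounds valid for infinitely many $n$.

A statement such as (1) allows the estimator to be extremely accurate at other sample sizes. The need to pass to subsequences is familiar in the theory of superefficiency (see [9, 10]). We ask for the largest bound that holds, at a single density, for **every** large $n$. To our knowledge its order has not been determined before, even for a normal mean.

**Theorem 1.** *Let $\{a_n\}$ be positive and nonincreasing, and put*

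$$\sigma=\limsup_{N\to\infty}\sum_{n=N}^{N^2}a_nn^\rho .$$

(i) *If $\sigma=0$, every estimator sequence has an $f\in C_{k\alpha}$ with $p_n(f)\to0$.*

(ii) *If $0<\sigma<\infty$, there are $d_1,d_2\in(0,1)$ such that some estimator sequence has $\limsup p_n(f)\ge d_1$ for all $f\in C_{k\alpha}$, while every estimator sequence has an $f\in C_{k\alpha}$ with $\limsup p_n(f)\le d_2$.*

(iii) *If $\sigma=\infty$, some estimator sequence has $\limsup p_n(f)=1$ for all $f\in C_{k\alpha}$.*

The critical order in probability is thus $n^{-1-\rho}/\log n$. For the mean square error the power of the logarithm is different.

**Theorem 2.** *Put $\psi_n=n^{-1-\rho}(\log n)^{\rho-1}$. There are positive constants $c,C$, depending only on $k,m,\alpha$, with the following properties.*

(a) *Every estimator sequence has an $f\in C_{k\alpha}$ with $R_n(f)\ge c\psi_n$ for all large $n$.*

(b) *Some estimator sequence satisfies, for every $f\in C_{k\alpha}$, $R_n(f)\le C\psi_n$ for infinitely many $n$.*

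This is the case $L_s=s$ of the next theorem, which permits a prescribed proportion of exceptional sample sizes. Let $B_s=\{n:2^s\le n<2^{s+1}\}$.

**Theorem 3.** *Suppose that, for large $s$, $8\le L_s\le s$, $L_s$ is nondecreasing and $L_s/s$ is nonincreasing. Put $b_s=2^{-\rho s-L_s}L_s^{\rho-1}$. The following hold with positive $c,C$ depending only on $k,m,\alpha$.*

(a) *Every estimator sequence has an $f\in C_{k\alpha}$ such that, for all large $s$, fewer than $2^{s-L_s}$ of the $n\in B_s$ satisfy $R_n(f)\le cb_s$.*

(b) *Some estimator sequence is such that, for every $f\in C_{k\alpha}$ and infinitely many $s$, at least $2^{s-L_s}$ of the $n\in B_s$ satisfy $R_n(f)\le Cb_s$. It also satisfies $\sup_fR_n(f)=O((L_s/n)^\rho)$ for $n\in B_s$.*

For the normal mean, which formally corresponds to $\rho=1/2$, we obtain the exact constant.

**Theorem 4.** *Let the observations be $N(\theta,1)$, let $T_n$ estimate $\theta$, and put*

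$$V(\theta)=\liminf_{n\to\infty}n^3(\log n)\,E_\theta(T_n-\theta)^2 .$$

*For every sequence $\{T_n\}$ and every nondegenerate interval $I$, we have $\sup_{\theta\in I}V(\theta)\ge4/(e\log3)^2$. For some sequence $\{T_n\}$, we have $V(\theta)\le4/(e\log3)^2$ at every real $\theta$.*

We note three consequences.

1. The upper limit in (1) cannot be replaced by a lower limit. The exact loss is the factor $n(\log n)^{1-\rho}$.

2. Take $L_s=\log_2(1/q)$ with $0<q\le2^{-8}$. At some fixed $f$, the error $R_n(f)$ is at least of order $q(\log(1/q))^{\rho-1}n^{-\rho}$ on all but a fraction $q$ of each sufficiently late block $B_s$. The dependence on $q$ is best possible, even among estimators with the optimal uniform rate. In particular, (1) does hold with a lower limit if $R_n(f)$ is nonincreasing in $n$ for each $f$.

3. Theorem 1(i) cannot be obtained by drawing $f$ from a prior chosen before the estimator. The sequence $a_n=n^{-1-\rho}/(\log n\log\log n)$ has $\sigma=0$. Yet for every prior some estimator sequence has $\limsup p_n(f)=1$ at almost every $f$ (see the Appendix).

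We have not determined the best constants in Theorems 2 and 3.

Our estimators round a preliminary estimate to a grid, as Hodges' estimator rounds to a single point. They serve only to show that the lower bounds are sharp. The lower bounds combine three known devices:

- successive perturbations of a density, as in [2], indexed by binary sequences as in [8];
- the Cauchy–Schwarz argument of [1] and [11];
- the one-sided Lovász local lemma, which Peres and Schlag [12] used in Diophantine approximation.

The number $e$ in Theorem 4 is the one in Shearer's threshold for the local lemma [13]. The proofs below do not depend on any of these results.

## § 2. Proof of Theorem 1

Give $\Omega=\{0,1\}^{\mathbb N}$ the uniform measure $\mu$, and put $\theta(\omega)=\sum_{j\ge1}\omega_j2^{-j}$. A *$j$-cell* is the set of sequences with prescribed first $j$ digits. Since $\theta$ maps cells onto dyadic intervals,

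$$\text{a set }S\subset\Omega\text{ with }\operatorname{diam}\theta(S)\le\delta\text{ meets at most }\delta2^l+2\text{ of the }l\text{-cells}.\tag{2}$$

**Lemma 1.** *There are densities $f_\omega\in C_{k\alpha}$, $\omega\in\Omega$, and constants $y_0$ and $\eta>0$, such that $f_\omega(0)=y_0+\eta\theta(\omega)$. Whenever $\omega,\omega'$ lie in the same $j$-cell and $Z$ is a function of $X_1,\dots,X_n$,*

$$(E_\omega|Z|)^2\le\exp(n2^{-j/\rho})\,E_{\omega'}Z^2.\tag{3}$$

*Proof.* By dilation, choose a smooth compactly supported density $g$ whose derivatives of order $k$ are bounded by $\alpha/2$, with $g\ge b>0$ on a ball about $0$. Let $\phi$ be smooth, supported in that ball and equal to $1$ near $0$, with $\int\phi=0$. Put

$$f_\omega(x)=g(x)+\eta\sum_{j\ge1}\omega_j2^{-j}\phi(2^{j/k}x).$$

The series and its derivatives of order below $k$ converge uniformly. The derivatives of order $k$ of its terms are uniformly bounded and are supported in annuli of bounded overlap. For small $\eta$, therefore, $f_\omega\in C_{k\alpha}$ and $f_\omega\ge b/2$ on the ball.

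Since $1+m/(2k)=1/(2\rho)>1$, two points of one $j$-cell satisfy

$$\|f_\omega-f_{\omega'}\|_2\le\eta\|\phi\|_2\sum_{i>j}2^{-i/(2\rho)}\le\eta\|\phi\|_2\,2^{-j/(2\rho)}.$$

For small $\eta$ this gives $\int f_\omega^2/f_{\omega'}\le1+2^{-j/\rho}$. The Cauchy–Schwarz inequality for the product measures yields (3). ∎

In this section and the next, $T_n=(\gamma_n-y_0)/\eta$, which we regard as an estimator of $\theta(\omega)$.

The following is a form of [12, Lemma 2.1].

**Lemma 2.** *For $i\ge i_0$ let $0\le j_i<l_i$ be integers, with $l_i$ nondecreasing. Let $G_i$ be a union of $l_i$-cells occupying a fraction at most $w_i$ of each $j_i$-cell. If*

$$\sum_{i_0\le h\le i,\ l_h>j_i}w_h\le\frac14\qquad\text{for every }i\ge i_0,\tag{4}$$

*then some $\omega$ lies in none of the $G_i$.*

*Proof.* Let $U_i=\Omega\setminus(G_{i_0}\cup\dots\cup G_i)$ and $u_i=\mu(U_i)$, with $U_{i_0-1}=\Omega$. We show by induction that $u_i\ge(1-2w_i)u_{i-1}$.

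Let $h<i$ be the last index with $l_h\le j_i$, or $h=i_0-1$ if there is none. Then $U_h$ is a union of $j_i$-cells, so

$$u_{i-1}-u_i\le\mu(G_i\cap U_h)\le w_iu_h.$$

By the induction hypothesis and (4), $u_{i-1}\ge u_h\prod_{h<v<i}(1-2w_v)\ge u_h/2$. This completes the induction. The decreasing compact sets $U_i$ are thus nonempty, and so is their intersection. ∎

**The lower bounds.** Let $\sigma<\infty$. Replacing $a_n$ by $a_n/\eta+n^{-2}$ only multiplies $\sigma$ by $1/\eta$. So we may consider the events $|T_n-\theta(\omega)|\le a_n$ and assume $a_n\ge n^{-2}$. By monotonicity, $a_n=O(n^{-1-\rho})$.

Fix $Q\ge1$, and define integers $j_n,l_n$ by

$$(n/Q)^\rho\le2^{j_n}<2(n/Q)^\rho,\qquad 1/a_n\le2^{l_n}<2/a_n .$$

For large $n$ we have $0\le j_n<l_n$. If $l_h>j_n$, then $2h^2>(n/Q)^\rho$, so $h\ge n^{\rho/3}$ when $n$ is large. The range $[n^{\rho/3},n]$ is covered by $M=\lceil\log_2(3/\rho)\rceil$ ranges $[N,N^2]$ with $N\ge n^{\rho/3}$. Hence

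$$\sum_{h\le n,\ l_h>j_n}a_hh^\rho\le M\sigma+o(1).\tag{5}$$

For levels $t_n$ to be chosen, put

$$S_n=\{\omega:P_\omega(|T_n-\theta(\omega)|\le a_n)>t_n\},$$

and let $G_n$ be the union of the $l_n$-cells meeting $S_n$.

*Part (ii).* Take $t_n=d_2=1-e^{-Q}/4$. Let $\omega,\omega'\in S_n$ lie in one $j_n$-cell. By (3), $P_\omega(|T_n-\theta(\omega')|>a_n)\le1/2$. Also $P_\omega(|T_n-\theta(\omega)|>a_n)<1/4$. It follows that $|\theta(\omega)-\theta(\omega')|\le2a_n$.

By (2), each $j_n$-cell contains at most six cells of $G_n$, so we may take $w_n=12a_n(n/Q)^\rho$. Choose $Q$ with $12Q^{-\rho}(M\sigma+1)\le1/4$. Then (5) gives (4) for large $i_0$. Lemma 2 provides an $\omega$ with $p_n(f_\omega)\le d_2$ for all large $n$.

*Part (i).* Take $Q=1$. Suppose that $\omega^1,\dots,\omega^r\in S_n$ lie in one $j_n$-cell and that their $\theta$-values are more than $2a_n$ apart. The events $|T_n-\theta(\omega^i)|\le a_n$ are disjoint. By (3), each has $P_{\omega^1}$-probability at least $t_n^2/e$. Hence $r\le e/t_n^2$.

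Taking a maximal such family, we cover the $\theta$-values of $S_n$ in this cell by at most $e/t_n^2$ intervals of length $4a_n$. By (2) we may take $w_n=20e\,t_n^{-2}a_nn^\rho$. Since $\sigma=0$, (5) gives (4) for large $i_0$ if $t_n$ decreases to $0$ slowly enough. Lemma 2 provides an $\omega$ with $p_n(f_\omega)\le t_n$ for all large $n$.

**The upper bounds.** Call a set of reals *$D$-separated* if its distinct points are at least $D$ apart. For a nonempty $D$-separated set $\Lambda$, let $[Y]_\Lambda$ be the point of $\Lambda$ nearest to $Y$, taking the smaller in case of a tie. If $\operatorname{dist}(y,\Lambda)\le\ell/2$ and $\ell<D$, then

$$|[Y]_\Lambda-y|\le\frac\ell2+2|Y-y|\;\mathbf 1\Big\{|Y-y|\ge\frac{D-\ell}2\Big\}.\tag{6}$$

Indeed, let $z\in\Lambda$ be within $\ell/2$ of $y$. If the indicator vanishes, then $[Y]_\Lambda=z$. In every case $|[Y]_\Lambda-Y|\le|z-Y|$.

**Lemma 3.** *Let $J$ be finite. Suppose that $0<\ell_i\le t\le D_i$ for $i\in J$, and that $\sum_{i\in J}\ell_i/D_i\ge8$. Then there are two-sided arithmetic progressions $\Lambda_i$, with steps in $[D_i,2D_i)$, such that every real $y$ satisfies $\operatorname{dist}(y,\Lambda_i)\le\ell_i/2$ for some $i$.*

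*Proof.* Scale so that $t=1$. Let $q_i$ be the power of $2$ in $[D_i,2D_i)$, so that $\sum\ell_i/q_i>4$. For each $q$, divide the indices with $q_i=q$ into bundles with $1\le\sum\ell_i<2$ and one remainder with $\sum\ell_i<1$. The remainders contribute less than $1+\frac12+\frac14+\dots=2$ to $\sum\ell_i/q_i$. Hence the sum of $1/q$ over all bundles exceeds $1$.

Take the bundles in order of increasing $q$. Give each a residue class modulo $q$ disjoint from those already given, until $\mathbb Z$ is exhausted. This is possible because each modulus divides the next, and $\mathbb Z$ is eventually exhausted because $\sum1/q>1$.

If a bundle receives $r+q\mathbb Z$, lay its intervals, of lengths $\ell_i$, end to end so as to cover $[r,r+1]$, and repeat them with period $q$. Their centres form the progressions $\Lambda_i$. Unused indices receive arbitrary progressions of step $q_i$. ∎

Now let $\sigma>0$. We may replace $a_n$ by $\min(a_n,1/n)$. This leaves $\sigma$ unchanged, since if $a_n>1/n$ infinitely often, monotonicity makes both values of $\sigma$ infinite.

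Put $\kappa_v=\sigma/24$ if $\sigma<\infty$, and $\kappa_v=v$ otherwise. The range $[N,N^2]$ is covered by two ranges of the form $[N',N'^{3/2}]$ with $N'\ge N$. So there are disjoint sets of integers $J_v=[N_v,N_v^{3/2}]\cap\mathbb N$ with

$$\sum_{n\in J_v}a_nn^\rho\ge8\kappa_v,\qquad \frac1{N_v}\le\frac12\kappa_vN_v^{-3\rho/2}.$$

Apply Lemma 3 to $J_v$ with $\ell_n=a_n$, $D_n=\kappa_vn^{-\rho}$ and $t=\kappa_vN_v^{-3\rho/2}$. Put $\gamma_n=[Y_n]_{\Lambda_n}$ for $n\in J_v$, where $Y_n$ is a preliminary estimator, and put $\gamma_n=Y_n$ for all other $n$.

For every $f$ and every $v$, some $n\in J_v$ has $\operatorname{dist}(f(0),\Lambda_n)\le a_n/2$. For this $n$, (6) gives

$$p_n(f)\ge P_f\big(|Y_n-f(0)|<\kappa_vn^{-\rho}/4\big).$$

If $\sigma=\infty$, take $Y_n$ from Lemma 5(a) of the Appendix with $L=1$. The right side then tends to $1$. If $\sigma<\infty$, take $Y_n$ from Lemma 5(b). Theorem 1 is proved.

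## § 3. Proof of Theorems 2 and 3

When $L_s=s$, we have $2^{s-L_s}=1$, and $b_s$ has the same order as $\psi_n$ for $n\in B_s$. So it suffices to prove Theorem 3.

**Part (a).** Let $0<c_0<1$ and $\lambda=\log_2(1/c_0)$. For $n\in B_s$ put

$$S_n=\{\omega:E_\omega(T_n-\theta(\omega))^2\le c_0^2b_s^2\}.$$

If $\omega,\omega'\in S_n$ lie in one $j$-cell, then by (3),

$$|\theta(\omega)-\theta(\omega')|\le E_\omega|T_n-\theta(\omega)|+E_\omega|T_n-\theta(\omega')|\le2c_0b_s\exp(2^{s-j/\rho}).\tag{7}$$

We use this at two levels. Put

$$j_s=\lceil\rho s-\rho\log_2(L_s/2)\rceil,\qquad i_s=\lceil\rho s\rceil,\qquad l_s=\lceil\log_2(1/(c_0b_s))\rceil .$$

Then $0\le j_s\le i_s<l_s$, and $l_s$ is nondecreasing.

For $j=j_s$, the right side of (7) is at most $2c_0b_se^{L_s/2}\le2\cdot2^{-\rho s}$. By (2), $S_n$ meets at most $6$ of the $i_s$-cells in any $j_s$-cell. For $j=i_s$, the right side is at most $2ec_0b_s$, so $S_n$ meets at most $12$ of the $l_s$-cells in any $i_s$-cell. Altogether $S_n$ meets at most $72$ of the $l_s$-cells in any $j_s$-cell.

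Let $G_s$ be the union of those $l_s$-cells which meet $S_n$ for at least $2^{s-L_s}$ values $n\in B_s$. Counting pairs consisting of a cell and a sample size, we see that a $j_s$-cell contains at most $72\cdot2^{L_s}$ of them. The fraction they occupy is at most

$$72\cdot2^{L_s}\cdot2^{j_s}c_0b_s\le210c_0/L_s=:w_s .$$

To verify (4), note that

$$l_h\le\rho h+2L_h+\lambda,\qquad j_s\ge\rho s-\log_2L_s .$$

Suppose that $h\le s$ and $l_h>j_s$. Then $\rho(s-h)<3L_s+\lambda$. Also $3h+\lambda>\rho s-\log_2s$, so for large $s$ we have $h\ge\rho s/4$, and hence $L_h\ge\rho L_s/4$. The sum in (4) is therefore at most

$$\Big(\frac{3L_s+\lambda}{\rho}+1\Big)\frac{840c_0}{\rho L_s}\le\frac{840c_0(4+\lambda)}{\rho^2}.$$

This is at most $1/4$ for a suitable $c_0$ depending only on $\rho$. Lemma 2 gives an $\omega$ outside $G_s$ for all large $s$. The density $f_\omega$ satisfies (a) with $c=\eta c_0$.

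**Part (b).** For $n\in B_s$, let $Y_n$ be the estimator of Lemma 5(a) based on the first $2^s$ observations, with $L=L_s$. With $A$ as in that lemma, put

$$D_s=8A(L_s2^{-s})^\rho,\qquad \ell_s=64\cdot2^{-L_s}D_s/L_s=512Ab_s .$$

The block $B_s$ contains at least $2^{L_s-2}$ disjoint groups of $\lceil2^{s-L_s}\rceil$ sample sizes. Attach the pair $(\ell_s,D_s)$ to each group. The ratios $\ell_s/D_s$, summed over the groups in $B_s$, total at least $16/L_s$.

Consider a window of blocks $u\le s\le u+L_u$. It contains at least $L_u$ blocks, and $L_s\le2L_u$ throughout. The ratios in the window therefore total at least $8$. With $t=2^{-L_u/2}D_u$, the conditions $L_u\ge8$ and $\rho<1/2$ give

$$\ell_s\le\ell_u\le t/2,\qquad D_s\ge2^{-\rho L_u}D_u\ge t .$$

Lemma 3 now assigns a progression $\Lambda$ to each group in the window. Do this in infinitely many disjoint windows. Put $\gamma_n=[Y_n]_\Lambda$ when $n$ belongs to a group with progression $\Lambda$, and $\gamma_n=Y_n$ otherwise.

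For each $f$, every window contains a group with $\operatorname{dist}(f(0),\Lambda)\le\ell_s/2$. By (6) and (11) below, every $n$ in that group satisfies

$$R_n(f)\le256Ab_s+4A(L_s2^{-s})^\rho e^{-3L_s/2}\le260Ab_s .$$

Finally, $|\gamma_n-Y_n|\le D_s$ always holds. Together with (11), this gives the stated uniform bound. Theorems 2 and 3 are proved.

## § 4. Proof of Theorem 4

We need a sharp version of Lemmas 2 and 3 on the real line.

**Lemma 4.** *Let $\beta,c>0$, $D_n=\beta(\log n/n)^{1/2}$ and $\ell_n=cD_n/(n\log n)$.*

(a) *Suppose $c<1/(e\log3)$. For any $D_n$-separated sets $\Lambda_n$, every nondegenerate interval contains a $y$ with $\operatorname{dist}(y,\Lambda_n)\ge\ell_n/2$ for all large $n$.*

(b) *Suppose $c>1/(e\log3)$. For every $N$ there are $N'$ and nonempty $D_n$-separated sets $\Lambda_n$, $N\le n\le N'$, such that every real $y$ satisfies $\operatorname{dist}(y,\Lambda_n)\le\ell_n/2$ for one of these $n$.*

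*Proof of (a).* Let $I$ be a compact interval with $0<|I|\le1$. Choose $0<\lambda<1/3$ and $c'>c$ with $ec'\log(1/\lambda)<1$; in particular $ec'<1$. Let $N$ be large, and put

$$U_n=\{y\in I:\operatorname{dist}(y,\Lambda_i)\ge\ell_i/2\text{ for }N<i\le n\},\qquad u_n=|U_n|.$$

The compact set $U_n$ consists of at most $1+\sum_{2\le i\le n}(1/D_i+2)=O(n^{3/2})$ intervals, uniformly in $N$. The $\ell_n/2$-neighbourhood of $\Lambda_n$ meets an interval of length $x$ in measure at most $\ell_n(x/D_n+2)$. Apply this to the intervals of $U_h$, where $h=\lfloor n^\lambda\rfloor$. With $\zeta=(1-3\lambda)/4$, we obtain for $n>N$

$$u_{n-1}-u_n\le\frac{\ell_n}{D_n}\big(u_h+O(D_nh^{3/2})\big)\le\frac{c}{n\log n}\,(u_h+n^{-\zeta}).\tag{8}$$

Put $x_n=ec'/(n\log n)$. We claim that $u_n\ge(1-x_n)u_{n-1}$. This is trivial for $2\le n\le N$. Let $n>N$, and suppose it holds for smaller indices. Since $ec'<1$ and $N$ is large,

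$$u_h\ge u_{n-1}\ge|I|\prod_{N<i<n}(1-x_i)\ge\frac{|I|}{\log n}.$$

Hence $c(u_h+n^{-\zeta})\le c'u_h$. Furthermore,

$$u_h\le u_{n-1}\prod_{h<i<n}(1-x_i)^{-1}\le e\,u_{n-1},$$

because the product tends to $\exp(ec'\log(1/\lambda))<e$. Substituting in (8) proves the claim. All the $U_n$ are therefore nonempty, and they have a common point.

*Proof of (b).* Choose an integer $r\ge2$ so large that $\delta=(\log3)/(r+2)$ satisfies $c\delta>1/(e(r-1))$. Fix $p$ and $\nu$ with

$$\frac1{e(r-1)}<p<c\delta,\qquad e^{(r+1)\delta}<2\nu<3 .$$

Put $N_s=\exp(e^{s\delta})$ and $J_s=\{n:N_s\le n<N_{s+1}\}$. Let $\tau_s$ be the largest power of $2$ not exceeding $N_s^{-\nu}$, and call the sets $[i\tau_s,(i+1)\tau_s)$, $i\in\mathbb Z$, the *$s$-intervals*. Write $\ell^*=\max_{n\in J_s}\ell_n$.

As $s\to\infty$, we have $\tau_s/\tau_{s-1}\to0$ and $\sum_{n\in J_s}\ell_n/D_n\to c\delta$. By the choice of $\nu$, there is $\zeta>0$ such that, for large $s$,

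$$\ell^*\le N_s^{-\zeta}\tau_s,\qquad\tau_{s-r}\le N_s^{-\zeta}D_n\quad(n\in J_s).\tag{9}$$

*Step 1.* Let $s$ be large. Let $E$ be a union of $s$-intervals occupying a fraction at most $p$ of each $(s-r)$-interval. We show that $E$ is covered by the closed $\ell_n/2$-neighbourhoods of suitable $D_n$-separated sets $\Lambda_n$, $n\in J_s$.

Write $\tau=\tau_{s-r}$. Let $q_n$ be the least number of the form $\lceil(1+1/s)^i\rceil$ with $(q_n-1)\tau\ge D_n$. By (9), $q_n\sim D_n/\tau$ uniformly on $J_s$. Also, $q_n$ takes only $O(s\log N_s)$ distinct values there.

For each value $q$, distribute the indices $n$ with $q_n=q$ among the residue classes modulo $q$. Give each index in turn to a class whose total of the $\ell_n$ is currently least. Every class then receives a total of at least $q^{-1}\sum_{q_n=q}\ell_n-\ell^*$.

We shall put exactly one point of $\Lambda_n$ in $[i\tau,(i+1)\tau]$ for each $i$ in the class of $n$, and no other points. Any such placement is $D_n$-separated. The lengths $\ell_n$ available to any one $(s-r)$-interval total at least

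$$\sum_{n\in J_s}\frac{\ell_n}{q_n}-O(s\log N_s)\,\ell^*=(c\delta-o(1))\tau .$$

That interval contains at most $p\tau/\tau_s$ of the $s$-intervals of $E$. Cover each of these by laying available intervals end to end, sliding the last one back so that it stays inside. Each uses length at most $\tau_s+\ell^*$, so the total required is at most $(p+o(1))\tau$. Since $p<c\delta$, enough length is available. The centres of the intervals used are the points of the $\Lambda_n$. Unused points are placed at the centre of the $(s-r)$-interval.

*Step 2.* Fix $s_0$ so large that Step 1 applies for $s\ge s_0$ and $N_{s_0}\ge N$. Put $x_s=0$ for $s<s_0$. For $s\ge s_0$, let $x_s$ be the largest multiple of $\tau_s/\tau_{s-1}$ in $[0,1]$ such that

$$x_s\prod_{s-r<i<s}(1-x_i)\le p.\tag{10}$$

Let $F_s$ be the union of the initial portions, of relative length $x_s$, of all the $(s-1)$-intervals. The set $E_s=F_s\setminus\bigcup_{i<s}F_i$ is a union of $s$-intervals. The fraction it occupies in any $(s-r)$-interval is at most the left side of (10). Step 1 thus covers $E_s$ using only the indices in $J_s$.

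If $x_s=1$ for some $s$, then $E_{s_0},\dots,E_s$ cover the line and we are done. Otherwise, by maximality, the left side of (10) tends to $p$. Let $x=\liminf x_s$. Passing to a subsequence on which $x_s\to x$, we obtain

$$p\le x(1-x)^{r-1}\le\frac1{r-1}\Big(1-\frac1r\Big)^r\le\frac1{e(r-1)},$$

contrary to the choice of $p$. ∎

**The lower bound.** Fix $0<c_0<1/(e\log3)$. Put

$$a_n=2c_0n^{-3/2}(\log n)^{-1/2},\qquad S_n=\{\theta:E_\theta(T_n-\theta)^2\le a_n^2\}.$$

Let $\theta,\theta'\in S_n$ and $\Delta=|\theta-\theta'|$. We have $(T_n-\theta)^2+(T_n-\theta')^2\ge\Delta^2/2$. Integrating against the minimum of the two joint densities gives

$$H_n(\Delta):=\Delta^2\,\overline\Phi(\sqrt n\,\Delta/2)\le2a_n^2,$$

where $\overline\Phi$ is the standard normal tail.

Choose $0<\varepsilon<1$ so small that $c=c_0(1+2\varepsilon)/(1-\varepsilon)<1/(e\log3)$, and put $D_n=4(1-\varepsilon)(\log n/n)^{1/2}$. Then

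$$H_n(2(1+\varepsilon)a_n)\sim2(1+\varepsilon)^2a_n^2,\qquad H_n(D_n)=n^{-1-2(1-\varepsilon)^2+o(1)}.$$

Both exceed $2a_n^2$ for large $n$. Since $H_n$ is log-concave on $(0,\infty)$, either $\Delta<2(1+\varepsilon)a_n$ or $\Delta>D_n$.

Thus $S_n$ splits into clusters of diameter at most $2(1+\varepsilon)a_n$ whose infima are $D_n$-separated. Let $\Lambda_n$ consist of these infima shifted by $(1+\varepsilon)a_n$. Every point of $S_n$ is at distance less than $\ell_n/2$ from $\Lambda_n$, where

$$\ell_n=2(1+2\varepsilon)a_n=cD_n/(n\log n).$$

By Lemma 4(a), some $\theta\in I$ lies outside $S_n$ for all large $n$, so that $V(\theta)\ge4c_0^2$. Now let $c_0$ increase to $1/(e\log3)$.

**The upper bound.** Given $\varepsilon>0$, use Lemma 4(b) with $\beta=4(1+\varepsilon)$ and $c=(1+\varepsilon)/(e\log3)$. Put $T_n=[\overline X_n]_{\Lambda_n}$ for $N\le n\le N'$. Uniformly in $\theta$,

$$E_\theta\big[(\overline X_n-\theta)^2;\ |\overline X_n-\theta|\ge(D_n-\ell_n)/2\big]=n^{-1-2(1+\varepsilon)^2+o(1)}=o(\ell_n^2).$$

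If $N$ is large, (6) shows that for every $\theta$ some $n\in[N,N']$ satisfies

$$\{E_\theta(T_n-\theta)^2\}^{1/2}\le(1+\varepsilon)\frac{\ell_n}2=\frac{2(1+\varepsilon)^3}{e\log3}\,n^{-3/2}(\log n)^{-1/2}.$$

Do this on successive disjoint ranges with $\varepsilon=1,\frac12,\frac13,\dots$, and put $T_n=\overline X_n$ elsewhere. Theorem 4 is proved.

## Appendix

We record the standard facts about kernel estimators used above.

**Lemma 5.** (a) *There is $A=A(k,m,\alpha)$ such that, for $1\le L\le n$, some estimator $Y_n$ satisfies*

$$P_f\big(|Y_n-f(0)|>At(L/n)^\rho\big)\le2e^{-3Lt}\qquad(t\ge1,\ f\in C_{k\alpha}).$$

*Consequently,*

$$E_f\big[(Y_n-f(0))^2;\ |Y_n-f(0)|>A(L/n)^\rho\big]\le4A^2(L/n)^{2\rho}e^{-3L}.\tag{11}$$

(b) *For each $\kappa>0$ there are $d>0$ and estimators $Y_n$ with $\liminf P_f(|Y_n-f(0)|<\kappa n^{-\rho})\ge d$ for every $f\in C_{k\alpha}$.*

*Proof.* Let $K$ be bounded and compactly supported, with integral $1$ and vanishing moments of orders $1,\dots,k-1$. By Taylor's formula,

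$$\Big|\int K(u)f(x+hu)\,du-f(x)\Big|\le C_1h^k .$$

The case $h=1$ shows that $C_{k\alpha}$ is uniformly bounded. Put $Y_n=(nh^m)^{-1}\sum_{i\le n}K(X_i/h)$. Bernstein's inequality gives

$$P_f(|Y_n-E_fY_n|>u)\le2\exp\{-c_1nh^mu^2/(1+u)\}.$$

For (a), take $h=(L/n)^{1/(2k+m)}$ and $u=A'th^k$ with $A'\ge1$. The exponent is at most $-c_1A'Lt/2$. So a large $A'$ and $A=A'+C_1$ give the tail bound, and integrating it gives (11).

For (b), take $h=bn^{-1/(2k+m)}$ with $C_1b^k\le\kappa/2$. By Lindeberg's theorem, $n^\rho(Y_n-E_fY_n)$ converges in law to a centred normal variable, possibly degenerate. Its variance $b^{-m}f(0)\int K^2$ is bounded over the class, and (b) follows. ∎

It remains to justify consequence 3 of § 1. Let $a_n=n^{-1-\rho}/(\log n\log\log n)$ for large $n$, and fix a prior on $C_{k\alpha}$ for which $f(0)$ is measurable. Since $\sum a_nn^\rho=\infty$, there are $\kappa_n\to\infty$ with $\sum a_nn^\rho/\kappa_n=\infty$. Put

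$$\Lambda_n=\kappa_nn^{-\rho}(\mathbb Z+\xi_n),$$

where the $\xi_n$ are independent and uniform on $[0,1]$.

For each real $y$, the events $\operatorname{dist}(y,\Lambda_n)\le a_n/2$ are independent, and for large $n$ they have probabilities $a_nn^\rho/\kappa_n$. Almost surely, therefore, infinitely many of them occur. By Fubini's theorem we may fix the $\xi_n$ so that this holds at $y=f(0)$ for almost every $f$ under the prior.

Take $Y_n$ from Lemma 5(a) with $L=1$, and put $\gamma_n=[Y_n]_{\Lambda_n}$. By (6), $\limsup p_n(f)=1$ for all these $f$.
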